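# The best rate of the $m$ out of $n$ bootstrap for the supremum of the quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the $m$ out of $n$ bootstrap with replacement reproduces the law of the supremum of the normed quantile process. The quantile function is assumed to be $C^3$ on $[0,1]$ with positive derivative. Almost surely, and simultaneously for all $m$ up to a fixed multiple of $n$, the Kolmogorov distance between the two laws has exact order $m^{-1/2}+m^{3/4}/n$. Its minimum over these $m$ is asymptotic to $\Gamma n^{-2/5}$ and is attained at $m\sim c_*n^{4/5}$, with explicit universal constants $\Gamma$ and $c_*$. Neither a data-driven choice of $m$ in this range nor a rescaling of the statistic improves the exponent. By contrast, for uniform data and $m\asymp n$, the error for unweighted $L_p$ norms with $p<\infty$ is at most $n^{-1/2}$ up to logarithms.

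*Key words and phrases.* Bootstrap; Quantile process; Resample size; Lower bound; Asymptotic expansion; Bessel process.

## 1. Introduction

Efron's bootstrap [16] estimates the law of a statistic by recomputing it on samples drawn from the data. When this estimate is poor, a standard remedy is to draw $m$ observations in place of $n$ [6], possibly choosing $m$ from the data [7]. We find exactly how much this remedy achieves for the statistic behind confidence bands for a quantile function.

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and quantile function $Q=F^{-1}$. We assume throughout:

**(H)** $Q$ extends to a $C^3$ function on $[0,1]$, and $Q'>0$ on $[0,1]$.

The uniform law is the basic example. Let $F_n^{-1}$ be the empirical quantile function of $X_1,\dots,X_n$, and $F_{m,n}^{-1}$ that of $m$ draws with replacement from this sample. Write $\mathbb P^*$ for probability given the data and $\|\cdot\|$ for the supremum norm on the unit interval. Put

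$$T_n=n^{1/2}\left\|\frac{F_n^{-1}-Q}{Q'}\right\|,\qquad T^*_{m,n}=m^{1/2}\left\|\frac{F_{m,n}^{-1}-F_n^{-1}}{Q'}\right\|,$$

$$\Delta_{m,n}=\sup_x\left|\mathbb P^*(T^*_{m,n}\le x)-\mathbb P(T_n\le x)\right|.$$

We fix $c_0\ge1$ and consider all integers $1\le m\le c_0n$.

Bickel and Freedman [5] proved weak convergence of the bootstrapped quantile process; see [4] for recent work on its consistency. For uniform data and $m\asymp n$, Csörgő and Mason [14] approximated it by Brownian bridges at the rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. Alvarez-Andrade and Bouzebda [1] base their limit theorems for $L_p$ functionals on this approximation; see Theorem 3.1 and condition (3.8) there. We ask how far the resulting accuracy can be improved once the condition $m\asymp n$ is dropped.

For a single quantile the answer is known. The error has order $n^{-1/4}$ when $m=n$ [20, 17], and the best resample size has order $n^{2/3}$, with error $n^{-1/3}$ [19, 2]. The construction of [14] suggests the same answer for the supremum, because for general $m$ its error is bounded by $m^{-1/2}+m^{1/4}n^{-1/2}$ up to logarithms. We know of no published determination of the best resample size for the supremum.

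We show that the true order of $\Delta_{m,n}$ is

$$r_{m,n}=m^{-1/2}+m^{3/4}n^{-1}.$$

The best rate is therefore $n^{-2/5}$, reached at $m\asymp n^{4/5}$.

The second term arises as follows. Given the data, the bootstrap probability is a boundary crossing probability. The data perturb the boundary by a function of height $m^{1/4}n^{-1/2}$ and correlation length $m^{-1/2}$. The linear effect of this perturbation averages out, and a quadratic effect of size $m^{3/4}/n$ remains. At the optimum, both terms of $r_{m,n}$ are smaller than the error $m^{-1/2}\log m$ of strong approximation, so the proof has to work below that level.

We borrow the description of a Brownian maximum by Bessel processes from Asmussen, Glynn and Pitman [3], who used it for discretization errors. Replacing a small-scale effect by a shift of the boundary is familiar from continuity corrections [11]. Derivatives of crossing probabilities in a fixed direction were obtained in [10]. Our Lemma 6.3 is uniform over rough perturbations and applies to the quantile process itself.

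Section 2 collects the known results that we use. Section 3 states an expansion of the bootstrap law, and Section 4 gives the lower bound and the best resample size. Section 5 treats $L_p$ norms. All proofs are in Section 6.

## 2. Some preliminary results

Write $X_i=Q(U_i)$ with $U_i$ uniform on $(0,1)$. Let $V_n$ be the empirical quantile function of $U_1,\dots,U_n$, and $\xi_m$ that of an independent uniform sample of size $m$, with $V_n(0)=\xi_m(0)=0$. As in [14], we may take

$$F_n^{-1}=Q\circ V_n,\qquad F_{m,n}^{-1}=Q\circ V_n\circ\xi_m.$$

Put $Y_m(s)=m^{1/2}(\xi_m(s)-s)$. Then $\|Y_m\|$ is the Kolmogorov statistic of the second sample. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\|Y_m\|>x)\le Ce^{-2x^2}$.

For a Brownian bridge $B$ and $a,b>0$,

$$\mathbb P(-a<B<b\text{ on }[0,1])=\sum_{j\in\mathbb Z}\left\{e^{-2j^2(a+b)^2}-e^{-2(b+j(a+b))^2}\right\}.\tag{2.1}$$

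Let $K(x)=\mathbb P(\|B\|\le x)$. Its density is smooth and positive on $(0,\infty)$. The density and its derivatives are $O(e^{-c/x^2})$ at zero and $O(e^{-cx^2})$ at infinity.

**Theorem 1** ([13]; [12, Theorem 3.2.1]). *For each $m$, one can couple $Y_m$ with a Brownian bridge $B$ so that, with positive absolute constants $c_1,c_2,c_3$,*

$$\mathbb P\left(\|Y_m-B\|>m^{-1/2}(c_1\log m+z)\right)\le c_2e^{-c_3z},\qquad z\ge0.$$

All Bessel processes below have dimension three. Put $f_y(t)=y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$.

**Theorem 2** (see [3]). *The maximum of $B$ and its location have joint density $2\sqrt{2\pi}f_y(u)f_y(1-u)$. Given that they equal $y$ and $u$, the processes $y-B(u-\cdot)$ and $y-B(u+\cdot)$ are independent Bessel bridges from $0$ to $y$, of lengths $u$ and $1-u$.*

**Theorem 3** (see [9, Section 4.5]). *Let $W$ be a two-sided Wiener process. Let $\mathcal J$ be a bounded measurable functional with $|\mathcal J(w+f)-\mathcal J(w)|\le A\|f'\|_2$ for all paths $w$ and all Cameron–Martin functions $f$. Then*

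$$\mathbb P(|\mathcal J(W)-\mathbb E\mathcal J(W)|>Az)\le2e^{-z^2/2},\qquad z>0.$$

## 3. An expansion valid for all resample sizes up to $c_0n$

Let $R(t)$ and $R(-t)$, $t\ge0$, be independent Bessel processes started at $0$. Let $S(t)=W(t+1)-W(t)$, with $W$ a two-sided Wiener process independent of $R$. Define

$$\kappa(\rho)=\mathbb E\sup_{t\in\mathbb R}\left\{\rho^{1/2}S(t)-R(t)\right\},\qquad\rho>0.$$

**Proposition 3.1.** *The function $\kappa$ is finite, positive and nondecreasing, and $\kappa(\rho)/\rho\to\sqrt{8/\pi}$ as $\rho\to0$. In particular, $\kappa(\rho)\asymp\rho$ on $(0,c_0]$.*

Put $\omega_{m,n}=m^{-3/4}+(mn)^{-1/4}+m^{3/8}n^{-3/4}$.

**Theorem 3.1.** *Assume (H). There is $C=C(F,c_0)$ such that, with probability $1-O(n^{-2})$, for all $1\le m\le c_0n$ and all $x>0$,*

$$\left|\mathbb P^*(T^*_{m,n}\le x)-K(x)-K'(x)\left\{\frac1{6\sqrt m}-\kappa\!\left(\frac mn\right)\frac{\sqrt x}{m^{1/4}}\right\}\right|\le C(\log3m)^C\omega_{m,n}.\tag{3.1}$$

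*The right-hand side is $O(m^{-1/21}r_{m,n})$.*

By the Borel–Cantelli lemma, (3.1) holds almost surely for all large $n$. When $m=o(n)$, the second term in braces is asymptotic to $\sqrt{8x/\pi}\,m^{3/4}/n$.

**Corollary 3.1.** *Assume (H), and let $m=m(n)\to\infty$ be nonrandom with $m\le c_0n$. Fix $\alpha\in(0,1)$. Let $x_\alpha$ and $x^*_\alpha$ be the $(1-\alpha)$-quantiles of $K$ and of the bootstrap law. Then*

$$\mathbb P(T_n\le x_\alpha^*)=1-\alpha+K'(x_\alpha)\left\{\kappa\!\left(\frac mn\right)\frac{\sqrt{x_\alpha}}{m^{1/4}}-\frac1{6\sqrt m}\right\}+o(r_{m,n}).$$

*The coverage error is $o(n^{-2/5})$ if and only if $m\sim(\pi/(288x_\alpha))^{2/5}n^{4/5}$.*

## 4. The lower bound and the best resample size

The two terms in (3.1) can cancel at one level $x$, but not at all levels together.

**Theorem 4.1.** *Assume (H). There is $C=C(F,c_0)$ such that, almost surely, for all large $n$ and all $1\le m\le c_0n$,*

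$$C^{-1}r_{m,n}\le\inf_{b>0}\sup_x\left|\mathbb P^*(bT^*_{m,n}\le x)-\mathbb P(T_n\le x)\right|\le\Delta_{m,n}\le Cr_{m,n}.$$

We always have $r_{m,n}\ge n^{-2/5}$. Since the lower bound is simultaneous in $m\le c_0n$ and $b$, it covers every rule that selects them from the data.

**Theorem 4.2.** *The function*

$$\mathcal G(c)=\sup_{x>0}K'(x)\left|\frac1{6\sqrt c}-\sqrt{\frac{8x}\pi}\,c^{3/4}\right|,\qquad c>0,$$

*has a unique minimizer $c_*$, and $\Gamma=\mathcal G(c_*)>0$. Under (H), almost surely,*

$$\lim_{n\to\infty}n^{2/5}\min_{1\le m\le c_0n}\Delta_{m,n}=\Gamma,$$

*and every sequence of minimizers satisfies $m\sim c_*n^{4/5}$.*

*Remark 4.1.* Taylor's formula and Theorem 1 give

$$\sup_x|\mathbb P(T_n\le x)-K(x)|=O(n^{-1/2}\log^2n).\tag{4.1}$$

Thus every $m\le c_0n$ is less accurate than the limit law. The lower bound concerns a single resample size, and extrapolation as in [8] escapes it. Indeed, for $m=\lfloor n^{3/4}\rfloor$, (3.1) shows that $2\mathbb P^*(T^*_{4m,n}\le x)-\mathbb P^*(T^*_{m,n}\le x)$ has error $O(n^{-7/16}\log^Cn)$ almost surely.

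## 5. The $L_p$ norms

The obstruction does not occur for the unweighted case of the functionals studied in [1].

**Theorem 5.1.** *Let $F$ be uniform on $(0,1)$, let $1\le p<\infty$, and let $m=m(n)\asymp n$. For some $C$, almost surely,*

$$\sup_x\left|\mathbb P^*\big(m^{1/2}\|F_{m,n}^{-1}-F_n^{-1}\|_p\le x\big)-\mathbb P\big(n^{1/2}\|F_n^{-1}-Q\|_p\le x\big)\right|=O(n^{-1/2}\log^Cn).$$

## 6. Proofs

Unless stated otherwise, $m$ is larger than a suitable constant. Put

$$L=\log m,\qquad\delta=L^2m^{-1/2},\qquad\lambda=L^{-5}.$$

We write $\widetilde O(a)$ for a quantity bounded by $CL^Ca$, where $C$ depends only on the fixed parameters of the statement being proved. A probability or an error is *negligible* if it is $O(m^{-A})$ for every $A$.

Couple $Y=Y_m$ and $B$ by Theorem 1, independently of the data. Outside an event of negligible probability,

$$\|Y-B\|\le\delta,\qquad\|Y\|\le L,\qquad|B(s)|\le\frac1{20L}\ \text{ for }s\notin[2\lambda,1-2\lambda].\tag{6.1}$$

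A Bessel process started at $r$ visits $[0,a]$ with probability $\min(1,a/r)$. Hence

$$\mathbb P\Big(\inf_{t\ge v}R(t)\le a\Big)=\mathbb E\min\{1,a/R(v)\}\le a\,\mathbb E\frac1{R(v)}=a\sqrt{\frac2{\pi v}}.\tag{6.2}$$

If $R$ visits $[0,a]$ during $[k,k+1]$, with $k\ge0$, then $R(k+1)\le a+1$ with conditional probability bounded below. Using symmetry for negative $k$, we get

$$\mathbb P\Big(\inf_{[k,k+1]}R\le a\Big)\le C(1+a)^3(1+|k|)^{-3/2},\qquad k\in\mathbb Z.\tag{6.3}$$

### Proof of Proposition 3.1

Put $Z=S-S(0)$ and $\varepsilon=\rho^{1/2}$. Then $\kappa(\rho)=\mathbb E\sup(\varepsilon Z-R)_+$, which is positive and nondecreasing. By (6.2),

$$\mathbb E\sup_{v\le|t|\le2v}(\varepsilon Z-R)_+\le C\varepsilon^2v^{-1/2}\,\mathbb E\sup_{|t|\le2v}Z(t)^2\le C\varepsilon^2v^{-1/2}\min\{v,\log(2+v)\}.$$

This is summable over $v=2^j$, $j\in\mathbb Z$. So $\kappa$ is finite. To find the limit, we may restrict $t$ to $2^{-j}\le|t|\le2^j$ and let $j\to\infty$ afterwards.

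Let $\nu(dt)=(2\pi)^{-1/2}|t|^{-3/2}dt$ and $A_I=\{\inf_IR\le a\}$. As $a\to0$, (6.2) gives $\mathbb P(A_{[v,\infty)})\sim a\nu([v,\infty))$. For $I=[v,w]\subset(0,\infty)$, the Markov property at $w$ gives

$$\mathbb P(A_I\cap A_{[w,\infty)})\le\mathbb P(R(w)\le\sqrt a)+\sqrt a\,\mathbb P(A_I)=o(a).$$

Thus $\mathbb P(A_I)\sim a\nu(I)$. Also $\mathbb P(A_I\cap A_{I'})=o(a)$ for non-overlapping intervals away from zero; for intervals on opposite sides this follows from independence.

Consequently, for a step function $b$ on the restricted set,

$$\varepsilon^{-2}\,\mathbb E\sup(\varepsilon b-R)_+\to\frac12\int b_+^2\,d\nu.$$

Approximation from above and below extends this to continuous $b$. Apply it conditionally on $Z$, with domination supplied by (6.2). Since $\mathbb EZ(t)_+^2=\min(|t|,1)$,

$$\frac{\kappa(\rho)}\rho\to\frac12\int\min(|t|,1)\,\nu(dt)=\sqrt{8/\pi}.\qquad\square$$

### Three lemmas

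The first expansion is classical [15, 18]. We include a derivation because we need it uniformly in $x$.

**Lemma 6.1.** *Uniformly in $x>0$,*

$$\mathbb P(\|Y\|\le x)=K(x)+\frac{K'(x)}{6\sqrt m}+\widetilde O(1/m).$$

*Proof.* By monotonicity we may assume $1/L\le x\le L$. Put $a=x\sqrt m$ and $X(v)=N(v)-v$, with $N$ a unit Poisson process. Let $v_j$ be the probability that $X(j)=0$ and that $X$ has visited $\{a,-a\}$ before time $j$. Since $X$ has no negative jumps,

$$\mathbb P(\|Y\|>x)=v_m/\mathbb P(N(m)=m).$$

Let $q=1/m+it$ with $|t|\le\pi$, and put $u(y)=\mathbb E\sum_{v\ge0:X(v)=y}e^{-qv}$. Let $T$ be the time of the first visit to $\{a,-a\}$, and put $\pi_\pm=\mathbb E[e^{-qT};X(T)=\pm a]$. The strong Markov property gives

$$u(a)=\pi_+u(0)+\pi_-u(2a),\qquad u(-a)=\pi_+u(-2a)+\pi_-u(0),$$

$$\mathcal V:=\sum_jv_je^{-qj}=\pi_+u(-a)+\pi_-u(a).$$

With $\psi(z)=z+e^{-z}-1$, we have $\int e^{-zy}u(y)\,dy=1/(q-\psi(z))$ for imaginary $z$. By Rouché's theorem, $\psi(z)=q$ has exactly one root $z_+$ in the right half-plane. Inversion gives $u(-y)=e^{-z_+y}/\psi'(z_+)$ for $y\ge0$.

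For small $q$ and a small fixed $c>0$, there is just one other root $z_-$ in $\Re z\ge-c$. Moving the line of integration gives $u(y)=-e^{z_-y}/\psi'(z_-)+O(e^{-cy})$ for $y>0$. With $s=\sqrt{2q}$,

$$z_\pm=\pm s+s^2/6+O(|s|^3),\qquad\psi'(z_\pm)=\pm s-s^2/3+O(|s|^3).$$

We have $\Re z_+\ge c|q|^{1/2}$ throughout. For small $q$ this follows from the expansion. Otherwise it follows by compactness, because $\psi(iy)=it$ with $y$ real and $|t|\le\pi$ forces $t=0$. Since $|\pi_\pm|\le1$ and $|u(a)|\le|u(0)|\le m+1$, the equations above give $|\mathcal V|\le3(m+1)|e^{-z_+a}|$. This is negligible for $|t|>L^8/m$.

For $|t|\le L^8/m$, put

$$b=-\frac{\psi'(z_+)}{\psi'(z_-)}=1-\frac{2s}3+\widetilde O(1/m),\qquad w=e^{-(z_+-z_-)a}=e^{-2sa}\{1+\widetilde O(1/m)\}.$$

Here $1-|w|\ge c/L$. Solving for $\pi_\pm$ gives, with errors $\widetilde O(m^{-1/2})$ at each step,

$$\mathcal V\simeq\frac1{\psi'(z_+)}\left\{1-\frac{(1-bw)^2}{1-bw^2}\right\}\simeq\frac{2w}{s(1+w)}-\frac{2w}{3(1+w)^2}\simeq\frac2{s\,(1+e^{2s(a+1/6)})}.$$

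The last expression is the Laplace transform of $v\mapsto(2\pi v)^{-1/2}\{1-K((a+\frac16)/\sqrt v)\}$. Its integral over $|t|>L^8/m$ is also negligible. Inverting both transforms, we obtain

$$v_m=(2\pi m)^{-1/2}\left\{1-K\left(x+\frac1{6\sqrt m}\right)\right\}+\widetilde O(m^{-3/2}).$$

Stirling's formula completes the proof. $\square$

Let $\tau$ be the almost surely unique point at which $|B|$ is largest. Let $\sigma$ be the sign of $B(\tau)$, and put $R_B(t)=\|B\|-\sigma B(\tau+t)$. Termwise differentiation of (2.1) shows that

$$(\max B,-\min B)\text{ has density }\widetilde O(1)\text{ on }[1/(2L),2L]^2.\tag{6.4}$$

**Lemma 6.2.** *Let $1/L\le x\le L$ and $m^{-1}\le a\le\eta\le m^{-1/10}$. Put $\mathcal N=\{|\,\|B\|-x|\le\eta\}$.*

*(i) Let $0<\theta\le1$. Consider the event that $\sigma'B(s)\ge\|B\|-a$ for some sign $\sigma'$ and some $s$ with $\sigma'\ne\sigma$ or $|s-\tau|>\theta$. Its intersection with $\mathcal N$ has probability $\widetilde O(\eta a\theta^{-1/2})$.*

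*(ii) There is a function $p_x\ge0$ on $[0,1]$, depending only on $x$ and $m$, with $p_x=\widetilde O(1)$ and $\int p_x=K'(x)+O(1/m)$, such that*

$$\mathbb EH(\|B\|,\sigma,\tau,R_B)=\frac12\sum_\pm\iint p_x(u)\,\mathbb EH(y,\pm,u,R)\,du\,dy+\widetilde O(\eta^2).$$

*This holds for every measurable $H$ with $|H|\le1$ that vanishes for $|y-x|>\eta$ and depends on the path only through its restriction to $[-\eta^2,\eta^2]$.*

*Proof.* By symmetry it suffices to treat $\sigma=+$. By (6.1), we may discard $\tau\notin[\lambda,1-\lambda]$. We use Theorem 2.

(i) The case $\sigma'=-$ has probability $\widetilde O(\eta a)$ by (6.4). For $\sigma'=+$ we may assume $\theta\le\lambda/2$, at the cost of a power of $L$.

A Bessel bridge from $r$ to $y$ of length $t$ is a Brownian bridge conditioned to stay positive. For $a<\min(r,y)$, it stays above $a$ with probability

$$\frac{1-e^{-2(r-a)(y-a)/t}}{1-e^{-2ry/t}}\ge\Big(1-\frac ar\Big)\Big(1-\frac ay\Big).$$

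So it visits $[0,a]$ with probability at most $a/r+a/y$. At time $\theta$, each bridge of Theorem 2 is the modulus of a normal vector in $\mathbb R^3$ with covariance at least $\theta/2$ times the identity. Its reciprocal therefore has mean $O(\theta^{-1/2})$. Integrating over $|y-x|\le\eta$ proves (i).

(ii) Put $\theta=\eta^2$. The event $\sigma=+$ means that both Bessel bridges stay below $2y$. Let $\varphi_t$ be the $N(0,t)$ density and

$$\chi(t,r,y)=\frac1r\sum_{j\in\mathbb Z}\left\{\varphi_t((4j+1)y-r)-\varphi_t((4j+1)y+r)\right\}.$$

The Bessel process killed at $2y$ has transition density $y\chi(t,r,y)$ from $r$ to $y$. The unkilled density from $0$ to $y$ is $2yf_y(t)$. Hence, on $\{\sigma=+\}$, the law of $(\|B\|,\tau,R_B|_{[-\theta,\theta]})$ has density

$$\sqrt{\pi/2}\;\chi(u-\theta,R(-\theta),y)\,\chi(1-u-\theta,R(\theta),y)\,\mathbf 1\Big\{\sup_{|t|\le\theta}R(t)<2y\Big\}\tag{6.5}$$

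with respect to $dy\,du$ times the law of $R|_{[-\theta,\theta]}$. Likewise, $(\|B\|,\tau)$ has density $p(y,u)=\sqrt{2\pi}\,\chi(u,0,y)\chi(1-u,0,y)$.

Set $p_x=p(x,\cdot)\mathbf 1_{[\lambda,1-\lambda]}$. The omitted mass is negligible, since $p$ is at most twice the density in Theorem 2.

For $\lambda/2\le t\le1$, $1/(2L)\le y\le2L$ and $0\le r\le2y$, the function $\chi$ and its first derivatives are $\widetilde O(1)$. This follows by writing

$$\chi(t,r,y)=-\sum_j\int_{-1}^1\varphi_t'((4j+1)y+rz)\,dz.$$

Thus (6.5) differs from $p_x(u)/2$ by $\widetilde O(\eta+\sup_{|t|\le\theta}R(t))$, whose mean is $\widetilde O(\eta)$. Integration over $|y-x|\le\eta$ proves (ii). $\square$

For bounded continuous functions $g,g_+,g_-$ on $\mathbb R$, put

$$\Psi(g)=\mathbb E\sup_t\{g(t)-R(t)\},\qquad M(f)=\max_\pm\sup_{0\le s\le1}\{\pm f(s)+g_\pm(s)\}.$$

If $|g|\le\epsilon$, only points with $R(t)\le2\epsilon$ matter in $\Psi(g)$. So (6.2) gives

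$$\Psi(g)=\mathbb E\sup_{|t|\le\epsilon}\{g(t)-R(t)\}+O(\epsilon^{3/2}).\tag{6.6}$$

The next lemma is the main step. Its error can be much smaller than the coupling error $\delta$.

**Lemma 6.3.** *Let $\delta\le\epsilon\le m^{-1/5}$ and $\gamma\ge1/m$. Let $g_\pm$ be nonrandom and continuous, with $|g_\pm|\le\epsilon$ on $\mathbb R$ and*

$$|g_\pm(s)-g_\pm(t)|\le\gamma(|s-t|^{1/2}+\delta),\qquad s,t\in[0,1].$$

*Then, uniformly in $g_\pm$, $1/L\le x\le L$ and $|z|\le\epsilon$,*

$$\mathbb P(M(Y)\le x+z)-\mathbb P(\|Y\|\le x+z)=-\frac12\sum_\pm\int p_x(u)\Psi(g_\pm(u+\cdot))\,du+\widetilde O(\epsilon^{3/2}+\delta\gamma^{1/2}).$$

*Proof.* Put $G(y)=\mathbb P(M(Y)\le y)-\mathbb P(\|Y\|\le y)$ and $\eta=\epsilon^{1/2}$.

*Step 1: changing the level.* We show that

$$G(x+z)=G(x)+\widetilde O(\epsilon\eta),\qquad|z|\le\eta.\tag{6.7}$$

Let $A_\pm=\sup(\pm Y)$ and $A'_\pm=\sup(\pm Y+g_\pm)$. Then $G(y)=\mathbb EH^+_{y,y}+\mathbb EH^-_{y,y}$, where

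$$H^+_{a,b}=\left(\mathbf 1_{\{A'_+\le a\}}-\mathbf 1_{\{A_+\le a\}}\right)\mathbf 1_{\{A_-\le b\}},\qquad H^-_{a,b}=\mathbf 1_{\{A'_+\le a\}}\left(\mathbf 1_{\{A'_-\le b\}}-\mathbf 1_{\{A_-\le b\}}\right).$$

The variable $H^+_{a,b}$ vanishes unless $|A_+-a|\le\epsilon$. For $a,b,b'$ within $\eta$ of $x$, (6.1) and (6.4) therefore give

$$\mathbb E|H^+_{a,b}|=\widetilde O(\epsilon),\qquad\mathbb E|H^+_{a,b}-H^+_{a,b'}|=\widetilde O(\epsilon\eta).$$

The same holds for $H^-$ with the two arguments exchanged. So (6.7) follows once we prove

$$\mathbb EH^\pm_{x+z,x-z}=\mathbb EH^\pm_{x,x}+\widetilde O(\epsilon\eta),\qquad|z|\le\eta.\tag{6.8}$$

Put $w=z/(\lambda\sqrt m)$. Apply the increasing map $v\mapsto v+w\min(v,\lambda,1-v)$ to each point of the second sample, and let $\widehat Y$ be the resulting quantile process. On (6.1), we have $\widehat Y=Y+z$ on $[2\lambda,1-2\lambda]$. Elsewhere both processes are at most $x/5$ in absolute value. Hence $H^\pm_{x+z,x-z}(\widehat Y)=H^\pm_{x,x}(Y)$ on (6.1).

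The law of the transformed sample has density $\Lambda=(1+w)^{-N_1}(1-w)^{-N_2}$. Here $N_1$ and $N_2$ count the points in $[0,\lambda(1+w)]$ and $[1-\lambda(1-w),1]$. On $\{\|Y\|\le L\}$,

$$\log\Lambda=w(N_2-N_1)+O(mw^2)=\widetilde O(\eta).$$

Also $\mathbb E\Lambda^2=\{1+2\lambda w^2/(1-w^2)\}^m=O(1)$, so the complementary event contributes negligibly. Thus $\mathbb E|(\Lambda-1)H^\pm_{x+z,x-z}|=\widetilde O(\epsilon\eta)$, which proves (6.8).

*Step 2: averaging over the level.* Let $\phi(y)=\eta^{-2}(\eta-|y-x|)_+$, a probability density with Lipschitz constant $\eta^{-2}$. Put $D_f=M(f)-\|f\|$, so that $|D_f|\le\epsilon$. By (6.7),

$$G(x)=-\mathbb E\int_{\|Y\|}^{M(Y)}\phi(y)\,dy+\widetilde O(\epsilon^{3/2}).$$

On (6.1), the range of integration lies within $2\epsilon$ of $\|B\|$. Replacing $\phi(y)$ by $\phi(\|B\|)$ costs $O(\epsilon^2\eta^{-2})$, and only on an event of probability $O(\eta)$. Therefore

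$$G(x)=-\mathbb E[D_Y\phi(\|B\|)]+\widetilde O(\epsilon^{3/2}).\tag{6.9}$$

*Step 3: replacing $Y$ by $B$.* We claim that

$$\mathbb E\big[|D_Y-D_B|\,\phi(\|B\|)\big]=\widetilde O(\delta\gamma^{1/2}+\delta\epsilon).\tag{6.10}$$

On (6.1) we have $|D_Y-D_B|\le2\delta$. Since $\mathbb E\phi(\|B\|)=O(1)$, this settles the case $\gamma\ge1$.

Let $\gamma<1$ and $\theta_j=2^j\delta^2/\gamma$. Call a pair $(\sigma',s)$ *near* if $\sigma'=\sigma$ and $|s-\tau|\le\theta_0$. Suppose that every other pair satisfies

$$\sigma'B(s)<\|B\|-2\delta-|g_{\sigma'}(s)-g_\sigma(\tau)|.\tag{6.11}$$

Then the suprema defining $\|Y\|$, $\|B\|$, $M(Y)$ and $M(B)$ may all be restricted to near pairs. So both $D_Y$ and $D_B$ are within $\gamma(\theta_0^{1/2}+\delta)\le2\delta\gamma^{1/2}$ of $g_\sigma(\tau)$.

We bound the probability that (6.11) fails on $\mathcal N$ by Lemma 6.2(i). For $\sigma'\ne\sigma$, take $a=4\epsilon$ and $\theta=1$. For $\sigma'=\sigma$ and $\theta_j<|s-\tau|\le2\theta_j$, take $\theta=\theta_j$ and

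$$a=\min\{4\epsilon,\,3\delta+\gamma(2\theta_j)^{1/2}\}\le5(\gamma\theta_j)^{1/2}.$$

There are $O(L)$ relevant values of $j\ge0$, so the total probability is $\widetilde O(\eta(\epsilon+\gamma^{1/2}))$. As $\phi\le1/\eta$, (6.10) follows.

*Step 4: the Brownian term.* Apply Lemma 6.2(i) with $a=2\epsilon$ and $\theta=\epsilon$. On $\mathcal N$, outside an event of probability $\widetilde O(\eta^2)$,

$$D_B=\sup_{|t|\le\epsilon}\{g_\sigma(\tau+t)-R_B(t)\}.$$

Both sides are always bounded by $\epsilon$ in absolute value. Lemma 6.2(ii) and (6.6) now give

$$\mathbb E[D_B\phi(\|B\|)]=\frac12\sum_\pm\int p_x(u)\Psi(g_\pm(u+\cdot))\,du+\widetilde O(\epsilon^{3/2}).$$

Together with (6.7), (6.9) and (6.10), this proves the lemma. $\square$

### Proof of Theorem 3.1

Bounded values of $m$ are covered by enlarging $C$. Write $\rho=m/n$, $\ell=\log n$ and $\omega=\omega_{m,n}$. Put

$$\epsilon=L^4(m^{-1/2}+m^{1/4}n^{-1/2}),\qquad\gamma=L^3(\rho^{1/2}+m^{-1/2}).$$

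Then $\delta\le\epsilon\le m^{-1/5}$, $\epsilon^{3/2}+\delta\gamma^{1/2}=\widetilde O(\omega)$ and $\omega=O(m^{-1/8}\epsilon)$.

*Step 1: the data.* By Theorem 1 and the Brownian modulus of continuity, an enlarged space carries a two-sided Wiener process $W$ with the following properties. The pair $(V_n,W)$ is independent of $(Y,B)$. On an event $\Omega_n$, of probability $1-O(n^{-A})$ for every $A$,

$$|V_n(s)-s-n^{-1/2}(W(s)-sW(1))|\le\ell^2/n,\qquad s\in[0,1],$$

$$|W(s)-W(t)|\le\ell\,(|s-t|+1/n)^{1/2},\qquad s,t\in[-1,2].$$

On $\Omega_n\cap\{\|Y\|\le L\}$ it follows that

$$m^{1/2}\{V_n(\xi_m(s))-V_n(s)\}=Y(s)+d(s)+O(\ell^2n^{-1/2}),\tag{6.12}$$

where

$$d(s)=\rho^{1/2}\{W(s+m^{-1/2}Y(s))-W(s)\},\qquad\|d\|\le2\ell L^{1/2}m^{1/4}n^{-1/2}.$$

If $m>\sqrt n$, then $\ell<2L$. If $m\le\sqrt n$, then $\ell^2n^{-1/2}=\widetilde O(1/m)$ and $d=\widetilde O(m^{-3/4})$. In both cases the error in (6.12) is $\widetilde O(\omega)$.

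Let $\Xi=m^{1/2}(F_{m,n}^{-1}-F_n^{-1})/Q'$, so that $T^*_{m,n}=\|\Xi\|$. Let $J=Q''/(2Q')$, extended to a bounded Lipschitz function on $\mathbb R$. Taylor's formula gives

$$\Xi=Y+d+m^{-1/2}JY^2+\widetilde O(\omega),\qquad\|\Xi-Y\|\le\epsilon.\tag{6.13}$$

*Step 2: reduction to a perturbed boundary.* Fix $x\in[1/L,L]$ and put $h=x/\sqrt m$. If $m\le\sqrt n$, let $w_\pm=0$. Otherwise let $w_\pm(s)$ be

$$\pm\rho^{1/2}\{W(s\pm h)-W(s)\}$$

truncated to $[-\epsilon_0,\epsilon_0]$, where $\epsilon_0=2\ell(\rho h)^{1/2}$. On $\Omega_n$ the truncation has no effect for $s\in[0,1]$, and the functions

$$g_\pm=w_\pm\pm m^{-1/2}x^2J$$

satisfy the hypotheses of Lemma 6.3.

Suppose that $|{\pm Y(s)}-x|\le2\epsilon$. By (6.13) and the modulus of $W$,

$$|{\pm\Xi(s)}-\{\pm Y(s)+g_\pm(s)\}|\le\zeta$$

for a nonrandom $\zeta=\widetilde O(\omega)$, and $\zeta\le\epsilon$. At every other $s$, the two quantities $\pm\Xi(s)$ and $\pm Y(s)+g_\pm(s)$ lie on the same side of $x$. Hence, on $\Omega_n\cap\{\|Y\|\le L\}$,

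$$\{M(Y)\le x-\zeta\}\subset\{T^*_{m,n}\le x\}\subset\{M(Y)\le x+\zeta\}.$$

By (6.6) and the Lipschitz property of $J$,

$$\Psi(g_\pm(u+\cdot))=\Psi(w_\pm(u+\cdot))\pm m^{-1/2}x^2J(u)+\widetilde O(\epsilon^{3/2}).$$

The terms containing $J$ cancel in the sum over signs. Apply Lemma 6.3 conditionally on the data and $W$, and then Lemma 6.1. On $\Omega_n$ we obtain

$$\mathbb P^*(T^*_{m,n}\le x)=K(x)+\frac{K'(x)}{6\sqrt m}-\frac{\mathcal J_++\mathcal J_-}2+\widetilde O(\omega),\tag{6.14}$$

where $\mathcal J_\pm=\int p_x(u)\Psi(w_\pm(u+\cdot))\,du$.

If $m\le\sqrt n$, then $\mathcal J_\pm=0$ and $\kappa(\rho)m^{-1/4}=O(\omega)$, so (6.14) is the required expansion. Assume from now on that $m>\sqrt n$.

*Step 3: the mean of $\mathcal J_\pm$.* Let $\overline S$ be $S$ truncated to $[-2\ell,2\ell]$. By stationarity and Brownian scaling,

$$\mathbb E\Psi(w_\pm(u+\cdot))=h^{1/2}\,\mathbb E\sup_t\{\rho^{1/2}\overline S(t)-R(t)\}.$$

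Put $S_k=\sup_{[k,k+1]}|S|$. Removing the truncation changes the last supremum by at most

$$\rho^{1/2}\sum_k(S_k-2\ell)_+\,\mathbf 1\Big\{\inf_{[k,k+1]}R\le\rho^{1/2}(S_k+S_0)\Big\}.$$

By (6.3) and the Gaussian tails of $S_k$, this has mean $O(1/n)$. Thus

$$\mathbb E\mathcal J_\pm=K'(x)\kappa(\rho)\sqrt x\,m^{-1/4}+O(1/m).\tag{6.15}$$

*Step 4: concentration.* Replace $W$ by $W+f$, with $f$ a Cameron–Martin function. Only points with $R(t)\le2\epsilon_0$ matter in $\Psi(w_+(u+\cdot))$. This quantity therefore changes by at most

$$\rho^{1/2}\sum_k\mathbb P\Big(\inf_{[kh,(k+1)h]}R\le2\epsilon_0\Big)\int_{u+kh}^{u+(k+2)h}|f'(t)|\,dt.$$

By scaling and (6.3), the probabilities sum to $\widetilde O(1)$. By Cauchy–Schwarz, integrating the last integral against $p_x(u)\,du$ gives at most $2h\|p_x\|_2\|f'\|_2$.

So $\mathcal J_+$ satisfies the hypothesis of Theorem 3 with constant $\widetilde O(\rho^{1/2}h)=\widetilde O(n^{-1/2})$, and the same holds for $\mathcal J_-$. With probability at least $1-4e^{-\ell^2/2}$,

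$$\mathcal J_\pm-\mathbb E\mathcal J_\pm=\widetilde O(n^{-1/2})=\widetilde O(\omega).\tag{6.16}$$

*Step 5: uniformity.* Take a union bound in (6.16) over $m\le c_0n$ and over a grid in $[1/L,L]$ that contains the endpoints and has mesh of order $1/n$. Then (6.14)–(6.16) give (3.1) on the grid.

The approximating function in (3.1) is Lipschitz in $x$, uniformly in $m$ and $n$. It is negligibly close to $0$ for $x\le1/L$ and to $1$ for $x\ge L$. Monotonicity of the bootstrap distribution function extends (3.1) to all $x>0$.

Finally, weighted geometric means of the two terms of $r_{m,n}$ give

$$r_{m,n}\ge m^{-1/4}n^{-1/5},\qquad r_{m,n}\ge m^{3/8}n^{-7/10}.$$

Hence $\omega\le(m^{-1/4}+2n^{-1/20})r_{m,n}$, which proves the last assertion. $\square$

### Proof of Corollary 3.1

Let $t$ be the expression in braces in the corollary, and put $r=r_{m,n}$. Then $t=O(r)$ and $r\to0$. Fix $\varepsilon>0$. On the event of Theorem 3.1, the bootstrap distribution function at $x_\alpha+t\pm\varepsilon r$ equals

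$$1-\alpha\pm\varepsilon rK'(x_\alpha)+o(r),$$

with a nonrandom bound on the error. Hence $|x_\alpha^*-x_\alpha-t|\le\varepsilon r$ with probability $1-O(n^{-2})$. Now (4.1) gives the expansion.

Consider a subsequence along which $m/n^{4/5}\to c\in[0,\infty]$. By Proposition 3.1, $|t|\asymp r\ge n^{-2/5}$ unless $c^{5/2}=\pi/(288x_\alpha)$. In that case $t=o(r)$ and $r\asymp n^{-2/5}$. $\square$

### Proof of Theorem 4.1

Put $r=r_{m,n}$, $a_1=1/(6\sqrt m)$ and $a_2=\kappa(m/n)m^{-1/4}$. Then $a_1+a_2\asymp r=O(m^{-1/4})$. By Theorem 3.1 and (4.1), uniformly in $x,b>0$,

$$\mathbb P^*(T^*_{m,n}\le x)-\mathbb P(T_n\le bx)=K(x)-K(bx)+K'(x)(a_1-a_2\sqrt x)+O(m^{-1/21}r).\tag{6.17}$$

Taking $b=1$ gives the upper bound.

For the lower bound, choose a large constant $C_1$ and then a large $m_1$. First let $m\ge m_1$. If $|b-1|>C_1r$, take $x=1$ and use $|K(1)-K(b)|\ge c\min(1,|b-1|)$. If $|b-1|\le C_1r$, the right-hand side of (6.17) equals

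$$K'(x)\{a_1-a_2\sqrt x-(b-1)x\}+O(m^{-1/21}r).$$

The functions $K'(x)$, $\sqrt xK'(x)$ and $xK'(x)$ are bounded and linearly independent. By equivalence of norms on $\mathbb R^3$, the supremum of the absolute value is at least $cr$.

Now let $m<m_1$. Then $T^*_{m,n}\le x_1$ for a constant $x_1$. With probability $4^{-m}$, the whole second sample lies in $[0,1/4]$. In that case $T^*_{m,n}>x_0$ for a constant $x_0>0$, almost surely for large $n$. The distance is therefore at least

$$\max\{1-K(bx_1),\ 4^{-m_1}-1+K(bx_0)\}-o(1).$$

This is bounded away from zero uniformly in $b>0$. $\square$

### Proof of Theorem 4.2

Write $\mathcal G=\max(\mathcal G_+,\mathcal G_-)$, where

$$\mathcal G_\pm(c)=\sup_{x>0}\left[\pm K'(x)\left\{\frac1{6\sqrt c}-\sqrt{\frac{8x}\pi}\,c^{3/4}\right\}\right].$$

Both suprema are positive, attained, and continuous in $c$. The function $\mathcal G_+$ decreases strictly from $\infty$ to $0$, and $\mathcal G_-$ increases strictly from $0$ to $\infty$. Their crossing point is the unique minimizer $c_*$, and $\Gamma>0$.

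By Theorem 4.1, for large $n$ every minimizer of $\Delta_{m,n}$ has $m/n^{4/5}$ in a fixed compact subset of $(0,\infty)$. On any such set, (6.17) with $b=1$ and Proposition 3.1 give, uniformly,

$$n^{2/5}\Delta_{m,n}=\mathcal G(m/n^{4/5})+o(1).$$

Both conclusions follow. $\square$

### Proof of Theorem 5.1

We use (6.12) and the elementary inequality

$$\left||y+d|^p-|y|^p-p|y|^{p-1}\operatorname{sgn}(y)\,d\right|\le C_pd^2(|y|+|d|)^{p-2}.$$

On $\Omega_n\cap\{\|Y\|\le L\}$ we have $d^2=\widetilde O(n^{-1/2}|Y|+n^{-1})$. Considering separately $|Y|\ge n^{-1/2}$ and $|Y|<n^{-1/2}$ shows that the right-hand side, with $y=Y(s)$ and $d=d(s)$, is $\widetilde O(n^{-1/2})$.

Given $Y$ with $\|Y\|\le L$, the term $\int|Y|^{p-1}\operatorname{sgn}(Y)\,d(s)\,ds$ is a Wiener integral over $[0,1]$. Its integrand is bounded by $2L^pn^{-1/2}$. So, outside an event of negligible joint probability,

$$m^{p/2}\|F_{m,n}^{-1}-F_n^{-1}\|_p^p=\|B\|_p^p+\widetilde O(n^{-1/2}),$$

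with $B$ independent of the data. By Markov's inequality and Borel–Cantelli, the exceptional event has conditional probability at most $1/n$, almost surely for large $n$. Theorem 1 gives the same approximation for the original statistic, with another bridge.

It remains to show that $\|B\|_p^p$ has a bounded density. The function $H(r)=\mathbb P(\|B\|_p\le r)$ is log-concave, because Gaussian measures are log-concave [9]. Since $H\ge K$, for almost every $r$,

$$H'(r)\le\frac2rH(r)\log\frac1{K(r/2)}\le CH(r)r^{-3}.$$

The sine coefficients of $B$ are independent nondegenerate normal variables, each bounded by $\sqrt2\|B\|_p$. Thus $H(r)=O(r^j)$ for every $j$, and $H'(r)/(pr^{p-1})$ is bounded. $\square$
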